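# ON REMOVING THE HYBRID STEP FROM THE RELAXED HYBRID-EXTRAGRADIENT METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [*Taiwanese J. Math.*, 17(3) (2013), 911-936] combined extragradient, forward-backward and Mann steps to approximate a common solution of a convex minimization problem, a variational inclusion and a fixed point problem. They enforced strong convergence by a hybrid projection. We ask for which parameters this projection can be removed on a given problem. We keep their hypotheses, except that the forward-backward step sizes stay away from their upper limit, and we form one ratio $\theta_n\in(0,1)$ from their four parameter sequences. If $\sum_n(\theta_n-\theta)^2<\infty$, then the iteration without the projection converges strongly from every starting point exactly when $\theta$ avoids an exceptional set determined by the problem. The exceptional sets of problems in separable Hilbert spaces are precisely the $F_\sigma$ subsets of $(0,1)$. For monotone $\{\theta_n\}$ with limit $\theta$, the summability condition is also necessary for this criterion to hold on all problems.

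*2020 Mathematics Subject Classification*: 47H05, 47H09, 47J25, 65K05.

*Key words and phrases*: Constrained convex minimization, Variational inclusion, Strict pseudocontraction, Extragradient method, Strong convergence, Exceptional set.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We look for a point $u$ that minimizes a function $f$ over $C$, solves the inclusion $0\in\Phi u+Mu$, and is fixed by a mapping $S$. The three solution sets are written $\Omega$, $\mathrm{VI}(C,\Phi,M)$ and $F(S)$. Given $L,\alpha>0$ and $\kappa\in[0,1)$, we call $\mathcal P=(C,f,\Phi,M,S)$ a *problem* if the following hold.

(H1) $f:C\to\mathbf R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz continuous.

(H2) $M$ is maximal monotone with domain $D(M)=C$, and $\Phi:C\to H$ is $\alpha$-inverse strongly monotone, i.e., $\langle\Phi x-\Phi y,x-y\rangle\ge\alpha\|\Phi x-\Phi y\|^2$ on $C$.

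(H3) $S:C\to C$ is $\kappa$-strictly pseudocontractive, i.e., $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2$ on $C$.

(H4) $Z:=F(S)\cap\Omega\cap\mathrm{VI}(C,\Phi,M)\ne\emptyset$.

In 2006, Nadezhkina and Takahashi [15] joined Korpelevich's extragradient method [13] to the hybrid projection technique, and in 2011 Xu [20] applied that technique to the gradient-projection method. In 2013, Ceng and Chou [9] treated the three problems together. With $J_{M,\mu}=(I+\mu M)^{-1}$, they computed from $x_n\in C$ the points

$$\begin{cases}y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\\ t_n=P_C(x_n-\lambda_n\nabla f(y_n)),\\ \hat t_n=J_{M,\mu_n}(t_n-\mu_n\Phi t_n),\\ z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_n\hat t_n+\hat\alpha_nS\hat t_n.\end{cases}\tag{1.1}$$

We call the parameters *admissible* if, with bounds independent of $n$,

$$\begin{gathered}0<a\le\lambda_n\le b<1/L,\qquad 0<\underline\mu\le\mu_n\le\bar\mu<2\alpha,\\ \alpha_n\ge c>\kappa,\qquad\hat\alpha_n\ge\hat c>0,\qquad\alpha_n+\hat\alpha_n\le1.\end{gathered}\tag{1.2}$$

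**Theorem 1.1.** (see [9, Theorem 3.1]). *Given a problem, admissible parameters and $x_0\in C$, let $x_{n+1}$ be the projection of $x_0$ onto*
$$\{z\in C:\|z_n-z\|\le\|x_n-z\|,\ \langle x_n-z,x_0-x_n\rangle\ge0\}.$$
*Then $x_n\to P_Zx_0$ in norm.*

If the hybrid projection is omitted, we obtain the *plain iteration*

$$x_{n+1}=z_n.\tag{1.3}$$

Theorem 1.1 also holds for $\bar\mu=2\alpha$. We exclude this value because it allows (1.3) to become $x_{n+1}=-x_n$. We say that (1.3) is *strongly convergent* if $\{x_n\}$ converges in norm for every $x_0\in C$.

Iterations of this kind may converge only weakly. In 1975, Genel and Lindenstrauss [10] showed this for averaged mappings. Examples followed for gradient flows [1], the proximal point method [11], alternating and averaged projections [12, 3], and the gradient-projection method [20]. In 2026, Bauschke and Tung [4] gave a simpler construction based on a Gaussian curve, and in [5] they found a problem on which no nonnegative momentum coefficients make FISTA converge strongly. In another direction, the theory of asymptotic equivalence transfers strong convergence between a semigroup and its discretizations; see [16, 14, 11] and the survey [17].

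These results do not answer a question raised by the four parameter sequences in (1.1): *on a given problem, can the need for the hybrid step depend on the parameters, and if so, on which of them and in what way?*

In this paper we show that the relevant quantity is the *balance*

$$\theta_n=\frac{\hat\alpha_n}{\hat\alpha_n+(\alpha_n+\hat\alpha_n)\mu_n},\tag{1.4}$$

which weighs the fixed point step against the inclusion step. For admissible parameters it stays in a compact subset of $(0,1)$. We attach to each problem a set $\Theta(\mathcal P)\subset(0,1)$ and prove the following.

(i) If the parameters are admissible and $\sum_n(\theta_n-\theta)^2<\infty$, then (1.3) is strongly convergent if and only if $\theta\notin\Theta(\mathcal P)$. The steps $\lambda_n$ play no role, and none of the four sequences has to converge (Theorem 3.1).

(ii) In separable spaces, the sets $\Theta(\mathcal P)$ are exactly the $F_\sigma$ subsets of $(0,1)$ (Theorem 4.1).

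(iii) If the parameters are admissible, $\theta_n\to\theta$ monotonically and $\sum_n(\theta_n-\theta)^2=\infty$, then each implication in (i) fails on some problem (Theorem 4.2).

For instance, take $\alpha_n=\hat\alpha_n=\frac12$ and $\mu_n=\mu\in(0,2)$. There is a problem in $\ell^2$ on which (1.3) is strongly convergent exactly when $\mu$ is irrational, and there is none on which this happens exactly when $\mu$ is rational.

## 2. PRELIMINARIES

We write $d(x,Z)$ for the distance from $x$ to $Z$, $N_C$ for the normal cone, $G(A)$ for the graph of $A$, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. Let $\eta\ge0$. For a convex function $g$, the relation $v\in\partial_\eta g(\xi)$ means that
$$g(z)\ge g(\xi)+\langle v,z-\xi\rangle-\eta,\quad\forall z\in H.$$
For a maximal monotone $A$, the relation $v\in A^\eta\xi$ means that
$$\langle v-z^*,\xi-z\rangle\ge-\eta,\quad\forall(z,z^*)\in G(A);$$
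see [7]. The first two lemmas are known.

**Lemma 2.1.** (cf. [8]). *If $A$ is maximal monotone, $v\in A^\eta\xi$ and $v'\in A^{\eta'}\xi'$, then $\langle v-v',\xi-\xi'\rangle\ge-2(\eta+\eta')$.*

*Proof.* Put $\bar\xi=(\xi+\xi')/2$ and $\bar v=(v+v')/2$. Minty's theorem gives $(z,z^*)\in G(A)$ with $z+z^*=\bar\xi+\bar v$. Adding the two defining inequalities, we get $-\eta-\eta'\le-2\|\bar\xi-z\|^2+\frac12\langle v-v',\xi-\xi'\rangle$. ∎

**Lemma 2.2.** (see [6, Chapter II]). *A monotone operator $B$ with nonempty domain has a maximal monotone extension whose domain lies in $\overline{\mathrm{conv}}\,D(B)$.*

A *system* is a triple $(g,A_1,A_2)$ in which $g:H\to[0,\infty]$ is convex and lower semicontinuous, $A_1$ and $A_2$ are maximal monotone, and the closed convex set $Z=g^{-1}(0)\cap A_1^{-1}0\cap A_2^{-1}0$ is nonempty. A problem determines the system

$$g=\begin{cases}f-\min_Cf&\text{on }C,\\ +\infty&\text{off }C,\end{cases}\qquad A_1=\Phi+M,\qquad A_2=I-S+N_C.\tag{2.1}$$

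Both operators are maximal by [9, Lemma 2.5], being sums of a maximal monotone operator with domain $C$ and a Lipschitz monotone mapping on $C$. Since $S(C)\subset C$, we have $A_2^{-1}0=F(S)$. So the two meanings of $Z$ agree.

**Definition 2.1.** Let $K\ge1$ and let $\vartheta:[0,\infty)\to[0,1]$ be measurable. A *$K$-path with balance $\vartheta$* for a system is a locally absolutely continuous curve $X:[0,\infty)\to H$, together with an integrable function $\eta\ge0$, with the following property. At almost every time there are $w\in[0,K]$ and $\xi_i,v_i\in H$ such that

$$\begin{gathered}-\dot X=wv_0+(1-\vartheta)v_1+\vartheta v_2,\\ v_0\in\partial_\eta g(\xi_0),\qquad v_1\in A_1^\eta\xi_1,\qquad v_2\in A_2^\eta\xi_2,\\ g(\xi_0)\le\eta,\qquad\|v_i\|^2\le\eta,\qquad\|\xi_i-X\|^2\le\eta\quad(i=0,1,2).\end{gathered}$$

We put $E_X(T)=\int_T^\infty\eta(\tau)\,d\tau$. A *$K$-method* on a convex set $C\supset Z$ is a family $\{X_x\}_{x\in C}$ of $K$-paths in $C$, with a common balance, such that
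$$X_x(0)=x,\qquad E_{X_x}(0)\le Kd(x,Z)^2.$$

The constant $K$ may always be increased, and the shift $X(T+\cdot)$ of a path is a path with balance $\vartheta(T+\cdot)$. The next estimate is modeled on the classical comparison of two Yosida approximations of an evolution equation [6, Chapter III].

**Lemma 2.3.** *Let $X$ and $X'$ be $K$-paths for systems $(g,A_1,A_2)$ and $(g',A_1,A_2)$, where $g\le Kg'$ and $g'\le Kg$. If their balances satisfy $\vartheta-\vartheta'\in L^2$, then*

$$\sup_{\tau\ge0}\|X(\tau)-X'(\tau)\|\le\Big(\|X(0)-X'(0)\|^2+20K^2\big(E_X(0)+E_{X'}(0)\big)\Big)^{1/2}+4\|\vartheta-\vartheta'\|_2E_X(0)^{1/2}.$$

*Proof.* Mark the data of $X'$ by primes and put $\bar\eta=\eta+\eta'$. The vectors $v_i$, $v_i'$, $v_i-v_i'$ and $(X-X')-(\xi_i-\xi_i')$ have norm at most $\sqrt{2\bar\eta}$. Hence Lemma 2.1 gives
$$\langle v_i-v_i',X-X'\rangle\ge-4\bar\eta\qquad(i=1,2).$$
Since $g\ge0$ and $g(\xi_0')\le K\eta'$, we also have
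$$\langle v_0,X'-X\rangle\le g(\xi_0')+\eta+2\bar\eta\le3K\bar\eta,$$
and in the same way $\langle v_0',X-X'\rangle\le3K\bar\eta$. Now
$$\dot X'-\dot X=wv_0-w'v_0'+(1-\vartheta')(v_1-v_1')+\vartheta'(v_2-v_2')+(\vartheta-\vartheta')(v_2-v_1).$$
Therefore, almost everywhere,
$$\frac12\frac{d}{d\tau}\|X-X'\|^2\le10K^2\bar\eta+2|\vartheta-\vartheta'|\sqrt\eta\,\|X-X'\|.$$
Let $m$ be the maximum of $\|X-X'\|$ on $[0,T]$, and let $Q$ be the expression under the first square root in the statement. Integration gives $m^2\le Q+4m\|\vartheta-\vartheta'\|_2E_X(0)^{1/2}$, which implies the assertion. ∎

A constant curve $p\in Z$ is a path with any balance and with $\eta=0$. So every $K$-path satisfies
$$\|X(\tau)-p\|^2\le\|X(T)-p\|^2+20K^2E_X(T)\qquad(\tau\ge T,\ p\in Z).$$
Taking $p=P_ZX(T)$, we see that
$$\rho(X):=\lim_{\tau\to\infty}d(X(\tau),Z)$$
exists, and that $X$ converges in norm to a point of $Z$ if and only if $\rho(X)=0$.

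**Lemma 2.4.** *For two systems as in Lemma 2.3, let $X$ be a $K$-path in $C$ for the first, with balance $\vartheta$. Let $\{X'_x\}$ be a $K$-method on $C$ for the second, with balance $\vartheta'$. Put $\varepsilon=(1+20K^3)^{-1}$.*

(i) *If $\vartheta-\vartheta'\in L^2$, then for some $x\in C$,*
$$\rho(X'_x)\ge\rho(X)-\big((1-\varepsilon)d(X(0),Z)^2+20K^2E_X(0)\big)^{1/2}-4\|\vartheta-\vartheta'\|_2E_X(0)^{1/2}.$$

(ii) *If $\vartheta-\theta$ and $\vartheta'-\theta$ belong to $L^2$ for a constant $\theta$, and $\rho(X)>0$, then $\rho(X'_x)>0$ for some $x\in C$.*

*Proof.* (i) Put $p=P_ZX(0)$, $d_0=\|X(0)-p\|$ and $x=p+\varepsilon(X(0)-p)\in C$. Then $\|X(0)-x\|=(1-\varepsilon)d_0$ and $E_{X'_x}(0)\le K\varepsilon^2d_0^2$. Moreover,
$$(1-\varepsilon)^2+20K^3\varepsilon^2=1-\varepsilon.$$
As $\rho(X)-\rho(X'_x)\le\sup\|X-X'_x\|$, Lemma 2.3 gives the inequality.

(ii) Apply (i) to $X(T+\cdot)$. The norms $\|\vartheta(T+\cdot)-\vartheta'\|_2$ are bounded in $T$, so the lower bound tends to $(1-\sqrt{1-\varepsilon})\rho(X)>0$ as $T\to\infty$. ∎

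## 3. STRONG CONVERGENCE THEOREM

For a problem $\mathcal P$ with system (2.1) and for $\theta\in(0,1)$, define a nonexpansive self-mapping of $C$ by
$$R_\theta=\tfrac12\big(J_{\partial g,1}+(1-\theta)J_{A_1,1}+\theta J_{A_2,1}\big).$$
It fixes every point of $Z$, so $d(R_\theta^nx,Z)$ is nonincreasing in $n$. The *exceptional set* of $\mathcal P$ is
$$\Theta(\mathcal P)=\Big\{\theta\in(0,1):\lim_{n\to\infty}d(R_\theta^nx,Z)>0\text{ for some }x\in C\Big\}.$$

**Theorem 3.1.** *Let $\mathcal P$ satisfy* (H1)-(H4), *and let the parameters be admissible.*

(i) *Every sequence generated by* (1.3) *converges weakly to a point of $Z$.*

(ii) *If $\sum_n(\theta_n-\theta)^2<\infty$, then* (1.3) *is strongly convergent if and only if $\theta\notin\Theta(\mathcal P)$.*

(iii) *The set $\Theta(\mathcal P)$ does not change when $f$ is replaced by a convex function $\tilde f$ with Lipschitz gradient such that, for some $K\ge1$,*
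$$K^{-1}(f-\min\nolimits_Cf)\le\tilde f-\min\nolimits_C\tilde f\le K(f-\min\nolimits_Cf)\quad\text{on }C.$$

*Proof.* Put $\beta_n=\alpha_n+\hat\alpha_n$, $\gamma_n=\hat\alpha_n/\beta_n\in[\hat c,1-c]$ and $\tilde t_n=(1-\gamma_n)\hat t_n+\gamma_nS\hat t_n$. Then $x_{n+1}=(1-\beta_n)x_n+\beta_n\tilde t_n$. Define
$$v_{n,0}=\frac{x_n-t_n}{\lambda_n},\qquad v_{n,1}=\frac{t_n-\hat t_n}{\mu_n},\qquad v_{n,2}=\hat t_n-S\hat t_n.$$
With $\sigma_n=\hat\alpha_n+\beta_n\mu_n\in[\hat c,1+2\alpha]$ we have

$$\frac{x_n-x_{n+1}}{\sigma_n}=\frac{\beta_n\lambda_n}{\sigma_n}v_{n,0}+(1-\theta_n)v_{n,1}+\theta_nv_{n,2}.\tag{3.1}$$

The argument has five steps. The constants in Steps 2 and 3 depend only on $L,\alpha,\kappa$ and the bounds in (1.2).

**Step 1.** We claim that, for $\eta\ge\frac L2\|t_n-y_n\|^2+\frac1{4\alpha}\|t_n-\hat t_n\|^2$,

$$v_{n,0}\in\partial_\eta g(t_n),\qquad v_{n,1}\in A_1^\eta\hat t_n,\qquad v_{n,2}\in A_2\hat t_n.\tag{3.2}$$

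This way of reading explicit steps comes from [18, 19]. For $z\in C$, the projection inequality, convexity and the descent lemma give

$$\langle v_{n,0},z-t_n\rangle\le\langle\nabla f(y_n),z-t_n\rangle\le f(z)-f(t_n)+\tfrac L2\|t_n-y_n\|^2.\tag{3.3}$$

Next, $v_{n,1}-\Phi t_n\in M\hat t_n$. So for $(z,z^*)\in G(A_1)$,

$$\begin{aligned}\langle v_{n,1}-z^*,\hat t_n-z\rangle&\ge\langle\Phi t_n-\Phi z,\hat t_n-z\rangle\\&\ge\alpha\|\Phi t_n-\Phi z\|^2-\|\Phi t_n-\Phi z\|\,\|t_n-\hat t_n\|\ge-\tfrac1{4\alpha}\|t_n-\hat t_n\|^2.\end{aligned}\tag{3.4}$$

The third inclusion holds by the definition of $A_2$.

**Step 2.** Fix $p\in Z$ and put $\Delta_n=\|x_n-p\|^2-\|\tilde t_n-p\|^2$. We claim that

$$g(t_n)+\|t_n-y_n\|^2+\sum_{i=0}^2\|v_{n,i}\|^2\le K_1\Delta_n,\qquad\sum_n\Delta_n\le\frac{\|x_0-p\|^2}{\hat c},\tag{3.5}$$

and that (i) holds. Indeed,

$$\begin{aligned}\|x_n-p\|^2-\|t_n-p\|^2&\ge(1-b^2L^2)\|x_n-y_n\|^2,\\ \|t_n-p\|^2-\|\hat t_n-p\|^2&\ge\big(1-\tfrac{\bar\mu}{2\alpha}\big)\|t_n-\hat t_n\|^2,\\ \|\hat t_n-p\|^2-\|\tilde t_n-p\|^2&\ge\gamma_n(1-\gamma_n-\kappa)\|v_{n,2}\|^2\ge\hat c(c-\kappa)\|v_{n,2}\|^2.\end{aligned}\tag{3.6}$$

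The first line is the extragradient inequality [9, (3.1)]. The second follows from (3.4) with $(z,z^*)=(p,0)$, and the third from (H3). The left sides add up to $\Delta_n$.

Also $\|t_n-y_n\|\le\lambda_nL\|x_n-y_n\|$, and (3.3) with $z=p$ yields
$$g(t_n)\le\langle v_{n,0},t_n-p\rangle+\tfrac L2\|t_n-y_n\|^2\le\tfrac1{2a}\Delta_n+\tfrac L2\|t_n-y_n\|^2.$$
This proves the first part of (3.5). The second follows from the convexity estimate $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\hat c\Delta_n$.

In particular, $\{x_n\}$ is Fejér monotone with respect to $Z$, $v_{n,i}\to0$ and $g(t_n)\to0$. Let $\bar x$ be a weak cluster point of $\{x_n\}$. Lower semicontinuity gives $g(\bar x)=0$. Passing to the limit in (3.2) and using maximality, we get $0\in A_1\bar x$ and $0\in A_2\bar x$. Hence $\bar x\in Z$, and Opial's lemma gives (i).

**Step 3.** We claim that (1.3) defines a method on $C$.

Put $\tau_n=\sigma_0+\dots+\sigma_{n-1}$. Let $X$ be affine on each $[\tau_n,\tau_{n+1}]$, with $X(\tau_n)=x_n$. On $[\tau_n,\tau_{n+1})$ take
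$$\vartheta=\theta_n,\qquad v_i=v_{n,i},\qquad\xi_0=t_n,\qquad\xi_1=\xi_2=\hat t_n,\qquad\eta=K_2\Delta_n,$$
where $p=P_Zx_0$. The vectors $\xi_i-X$ are combinations of $v_{n,0},v_{n,1},v_{n,2}$ with bounded coefficients. Hence (3.1), (3.2) and (3.5) give all the requirements of Definition 2.1 for suitable $K_2$ and $K$.

We call $\vartheta$ the *balance function* of the parameters. It satisfies $\|\vartheta-\theta\|_2^2=\sum_n\sigma_n(\theta_n-\theta)^2$. In view of (i), $\{x_n\}$ converges in norm exactly when $\rho(X)=0$.

**Step 4.** We claim that the iterates of $R_\theta$ define a method on $C$ with constant balance $\theta$.

Write $A_0=\partial g$. For $x\in C$ put $\xi_i=J_{A_i,1}x$ and $v_i=x-\xi_i\in A_i\xi_i$. Then
$$2(x-R_\theta x)=v_0+(1-\theta)v_1+\theta v_2.$$
For $p\in Z$ we have $\|\xi_i-p\|^2=\|x-p\|^2-\|v_i\|^2-2\langle v_i,\xi_i-p\rangle$. By convexity,
$$\|R_\theta x-p\|^2\le\|x-p\|^2-g(\xi_0)-\tfrac12\big(\|v_0\|^2+(1-\theta)\|v_1\|^2+\theta\|v_2\|^2\big).$$
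Interpolating as in Step 3, with time steps $\frac12$, proves the claim.

**Step 5.** Apply Lemma 2.4(ii) in both directions to the methods of Steps 3 and 4. One of them contains a path with $\rho>0$ if and only if the other does, which is (ii). For (iii), apply the same lemma to the methods of Step 4 for $f$ and for $\tilde f$. ∎

**Remark 3.1.** The weight $w$ of the minimization step never has to be matched in Lemma 2.3, because that step is controlled by function values. This is why $\lambda_n$ is absent from (1.4). The other two steps are controlled only by monotonicity, and the next section shows that their relative weight does matter.

## 4. SHARPNESS THEOREMS

Fix $L$, $\alpha$ and $\kappa$. Every $\theta\in(0,1)$ is the balance of some constant admissible parameters: take $\alpha_n=(1+\kappa)/2$, take $\hat\alpha_n$ small, and solve (1.4) for $\mu_n$. By Theorem 3.1, such parameters can be used to decide whether $\theta\in\Theta(\mathcal P)$.

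A problem will be called *special* if $C=H$, $f=0$, $M=0$ and $S$ is firmly nonexpansive. We build special problems from pairs of planar vector fields. The use of a Gaussian kernel, followed by an extension confined to a closed convex hull, is taken from Bauschke and Tung [4]. They prescribe one orbit of one mapping, whereas we must control all orbits of combinations of two operators.

Let $\Sigma\subset\mathbf R^2$ be nonempty, closed and convex. Let $W_1,W_2$ be $C^1$ vector fields near $\Sigma$, and let $q:\Sigma\to[0,\infty)$ be bounded and locally Lipschitz. Assume that, for some continuous $k>0$,

$$\langle DW_i(\zeta)h,h\rangle\le-\tfrac12k(\zeta)|h|^2,\qquad(\operatorname{lip}q(\zeta))^2\le\tfrac12k(\zeta)\qquad(\zeta\in\Sigma,\ h\in\mathbf R^2),\tag{4.1}$$

where $\operatorname{lip}q$ is the pointwise Lipschitz constant. A *trajectory with balance $\vartheta$* is a solution $\zeta:[0,\infty)\to\Sigma$ of
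$$\dot\zeta=(1-\vartheta)W_1(\zeta)+\vartheta W_2(\zeta).$$
Its *action* is $\int_0^\infty(|W_1(\zeta)|^2+|W_2(\zeta)|^2)\,d\tau$, and its *loss* is $\int_0^\infty q(\zeta)^2d\tau$.

**Lemma 4.1.** *Under* (4.1) *there is a special problem in $L^2(\mathbf R^2)$, with $0\in Z$, such that the following hold for any admissible parameters with balance function $\vartheta$.*

(i) *Suppose that for all $T\ge0$ and $\zeta_0\in\Sigma$ there is a trajectory from $\zeta_0$ with balance $\vartheta(T+\cdot)$ and infinite loss, and that the actions of these trajectories are uniformly bounded. Then every sequence generated by* (1.3) *tends to $0$ in norm. In particular, $Z=\{0\}$.*

(ii) *Suppose that $Z=\{0\}$ and that some trajectory with balance $\vartheta$ has zero loss and action less than $\varepsilon_0$. Then* (1.3) *is not strongly convergent. Here $\varepsilon_0>0$ depends only on $L,\alpha,\kappa$ and the bounds in* (1.2).

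*Proof.* Integrating (4.1) along a segment and using the Cauchy-Schwarz inequality, we get

$$\langle W_i(\zeta)-W_i(\zeta'),\zeta-\zeta'\rangle\le-(q(\zeta)-q(\zeta'))^2.\tag{4.2}$$

Let $u(\zeta)=\sqrt{2/\pi}\,e^{-|\,\cdot\,-\zeta|^2}\in H=L^2(\mathbf R^2)$. With $\mathcal G=e^{-|\zeta-\zeta'|^2/2}$ we have
$$\langle u(\zeta),u(\zeta')\rangle=\mathcal G,\qquad\langle Du(\zeta)h,u(\zeta')\rangle=-\mathcal G\langle h,\zeta-\zeta'\rangle,\qquad\|Du(\zeta)h\|=|h|.$$
On $U=\{\varrho u(\zeta):0\le\varrho\le1,\ \zeta\in\Sigma\}$ define

$$B_i(\varrho u(\zeta))=\varrho\big(q(\zeta)^2u(\zeta)-Du(\zeta)W_i(\zeta)\big).\tag{4.3}$$

Let $x=\varrho u(\zeta)$ and $x'=\varrho'u(\zeta')$, and abbreviate $q=q(\zeta)$, $q'=q(\zeta')$. By (4.2),
$$\begin{aligned}\langle B_ix-B_ix',x-x'\rangle&=\varrho^2q^2+\varrho'^2q'^2-\varrho\varrho'\mathcal G\big(q^2+q'^2+\langle W_i(\zeta)-W_i(\zeta'),\zeta-\zeta'\rangle\big)\\&\ge\varrho^2q^2+\varrho'^2q'^2-2\varrho\varrho'\mathcal Gqq'\ge0.\end{aligned}$$
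By Lemma 2.2, extend $B_i$ to a maximal monotone operator, still called $B_i$, with domain in $\overline{\mathrm{conv}}\,U$. Our special problem is given by
$$\Phi=\alpha^{-1}(I-J_{B_1,\alpha}),\qquad S=J_{B_2,1}.$$
The Yosida approximation $\Phi$ is $\alpha$-inverse strongly monotone, and $Z=B_1^{-1}0\cap B_2^{-1}0$ contains $0$.

For this problem $t_n=x_n$, $v_{n,0}=0$, and
$$v_{n,1}=\Phi x_n\in B_1(x_n-\alpha v_{n,1}),\qquad v_{n,2}\in B_2(\hat t_n-v_{n,2}).$$
Change $\xi_1$ and $\xi_2$ accordingly in Step 3 of Theorem 3.1. This shows that (1.3) is also a $K$-method for the system $(0,B_1,B_2)$, with $K$ depending only on $L,\alpha,\kappa$ and the bounds in (1.2).

Trajectories give paths for the same system. For $0<\varrho_0\le1$, the *lift* of a trajectory $\zeta$ is
$$X(\tau)=\varrho(\tau)u(\zeta(\tau)),\qquad\varrho(\tau)=\varrho_0\exp\Big(-\int_0^\tau q(\zeta)^2\Big).$$
If $v_i$ denotes the vector (4.3) at $X(\tau)$, then $-\dot X$ is the convex combination of $v_1$ and $v_2$ prescribed by the balance of $\zeta$. Moreover, $\|v_i\|^2=\varrho^2(q^4+|W_i|^2)$ and $\int\varrho^2q^2\le\varrho_0^2/2$. So, when the action is finite, $X$ is a path with $\eta=\|v_1\|^2+\|v_2\|^2$ and

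$$E_X(0)\le\varrho_0^2\Big(\sup_\tau q(\zeta(\tau))^2+\text{action}\Big).\tag{4.4}$$

(i) Let $\{x_n\}$ be generated by (1.3), let $Y$ be its path, and put $l=\lim\|x_n\|$. Compare $Y(\tau_n+\cdot)$ with the lift of the given trajectory from $\zeta_0$ with balance $\vartheta(\tau_n+\cdot)$. This lift tends to $0$. By Lemma 2.3 and (4.4),
$$l^2\le\|x_n-\varrho_0u(\zeta_0)\|^2+20K^2E_Y(\tau_n)+K_3\varrho_0^2,$$
with $K_3$ independent of $n$, $\zeta_0$ and $\varrho_0$. Expanding the square, we find
$$\limsup_{n\to\infty}\ \sup_{\zeta_0\in\Sigma}\langle x_n,u(\zeta_0)\rangle\le\tfrac12(1+K_3)\varrho_0.$$
As $\varrho_0$ is arbitrary, $m_n:=\sup_{z\in U}\langle x_n,z\rangle\to0$. Finally, $S\hat t_n\in\overline{\mathrm{conv}}\,U$, and $x_n-S\hat t_n\to0$ by (3.5). Hence
$$\|x_n\|^2\le m_n+\|x_n\|\,\|x_n-S\hat t_n\|\to0.$$

(ii) The lift with $\varrho_0=1$ has constant norm $1$, so $\rho(X)=d(X(0),Z)=1$. By (4.4), $E_X(0)<\varepsilon_0$. Take $\varepsilon_0=\varepsilon/(20K^2)$, with $\varepsilon$ as in Lemma 2.4. Part (i) of that lemma gives a path of (1.3) with $\rho>0$. ∎

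**Theorem 4.1.** *For a set $\Lambda\subset(0,1)$, the following are equivalent:*

(i) *$\Lambda=\Theta(\mathcal P)$ for a problem in a separable Hilbert space;*

(ii) *$\Lambda$ is an $F_\sigma$ set;*

(iii) *$\Lambda=\Theta(\mathcal P)$ for a special problem in $\ell^2$ with $Z=\{0\}$.*

*If nonseparable spaces are allowed, every subset of $(0,1)$ is an exceptional set.*

*Proof.* Clearly (iii) implies (i).

**Step 1.** We claim that (i) implies (ii). The function
$$\varphi(\theta,x)=\inf_nd(R_\theta^nx,Z)$$
is upper semicontinuous in $\theta$ and $1$-Lipschitz in $x$. If $\{x^j\}$ is a dense sequence in $C$, then
$$\Theta(\mathcal P)=\bigcup_{j,m\ge1}\{\theta\in(0,1):\varphi(\theta,x^j)\ge1/m\},$$
which is an $F_\sigma$ set.

**Step 2.** We claim that (iii) holds when $\Lambda$ is compact. If $\Lambda=\emptyset$, take $\Phi=S=0$. Otherwise write $\zeta=(s,y)$ and put
$$\Sigma=[0,\infty)\times[0,1],\qquad W_1=e^{-s}(1,-y),\qquad W_2=e^{-s}(1,1-y),\qquad q=\tfrac12e^{-s/2}d(y,\Lambda).$$
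Then
$$\langle DW_ih,h\rangle=-e^{-s}\big(h_1^2+h_2^2+(i-1-y)h_1h_2\big)\le-\tfrac12e^{-s}|h|^2,\qquad(\operatorname{lip}q)^2\le\tfrac5{16}e^{-s}.$$
So (4.1) holds with $k=e^{-s}$. Let $\mathcal P$ be the problem given by Lemma 4.1.

The trajectory from $(s_0,y_0)$ with constant balance $\theta$ is
$$e^{s}=e^{s_0}+\tau,\qquad y=\theta+(y_0-\theta)e^{s_0-s}.$$
Its action is at most $4e^{-s_0}$, and its loss is
$$\frac14\int_0^\infty\frac{d(y(\tau),\Lambda)^2}{e^{s_0}+\tau}\,d\tau.$$
If $\theta\notin\Lambda$, the loss is always infinite, so $\theta\notin\Theta(\mathcal P)$ by Lemma 4.1(i). Since such a $\theta\in(0,1)$ exists, $Z=\{0\}$. If $\theta\in\Lambda$, take $y_0=\theta$ and $s_0$ large. Then Lemma 4.1(ii) gives $\theta\in\Theta(\mathcal P)$.

**Step 3.** We claim that unions of compact sets can be realized. Let $\Lambda=\bigcup_j\Lambda_j$ with each $\Lambda_j$ compact, and take the problems $\mathcal P_j$ of Step 2, in spaces $H_j$. Their mappings vanish at $0$ and have common Lipschitz constants. Acting coordinatewise, they define a special problem $\mathcal P$ with $Z=\{0\}$ in the Hilbert sum $\bigoplus_jH_j$.

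The iteration (1.3) also acts coordinatewise, and the norm of each coordinate is nonincreasing. By dominated convergence, $x_n\to0$ if and only if every coordinate tends to $0$. Thus $\Theta(\mathcal P)=\bigcup_j\Lambda_j$. An $F_\sigma$ subset of $(0,1)$ is a countable union of compact sets, so (ii) implies (iii). For an arbitrary set, let the $\Lambda_j$ be its singletons. ∎

We next show that the summability condition in Theorem 3.1 is exact for monotone balances.

**Theorem 4.2.** *Suppose that the parameters are admissible, that $\{\theta_n\}$ is monotone with limit $\theta$, and that $\sum_n(\theta_n-\theta)^2=\infty$. Then there are special problems $\mathcal P_1$ and $\mathcal P_2$ in $\ell^2$ such that*

(i) *$\theta\in\Theta(\mathcal P_1)$, but* (1.3) *is strongly convergent on $\mathcal P_1$;*

(ii) *$\theta\notin\Theta(\mathcal P_2)$, but* (1.3) *is not strongly convergent on $\mathcal P_2$.*

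*Proof.* The balance function has the form $\vartheta=\theta+\varsigma\delta$, where $\varsigma\in\{1,-1\}$ and $\delta:[0,\infty)\to[0,1]$ is nonincreasing and not in $L^2$. Let $\varepsilon_0$ be the constant of Lemma 4.1(ii) for the given parameters.

**Step 1.** We claim that there is a positive $C^2$ function $\nu$ on $(0,\infty)$ with

$$\begin{gathered}8\int_1^\infty\nu^2<\varepsilon_0,\qquad\sup_rr\nu(r)^2<\infty,\qquad\int_1^\infty\nu\delta=\infty,\\ \frac1{4r}\le-(\log\nu)'(r)\le\frac3{4r},\qquad|(\log\nu)''(r)|\le\frac1{r^2}.\end{gathered}\tag{4.5}$$

The function $\phi(x)=e^{x/2}\delta(e^x)$ is not in $L^2(1,\infty)$. So there is a nonnegative $\psi_0\in L^2(\mathbf R)$, supported in $[1,\infty)$, with $\int\psi_0\phi=\infty$. Put $\chi(x)=\operatorname{sech}(x/4)$ and $\psi=\psi_0*\chi$. Then $\psi$ is positive, bounded, smooth and square integrable. It inherits from $\chi$ the bounds $|\psi'|\le\psi/4$ and $|\psi''|\le\psi/16$.

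Let $\nu(r)=r^{-1/2}\psi(\log r)$. Since $\delta$ is nonincreasing, $\phi\ge e^{-1/2}\phi(x)$ on $[x-1,x]$. Hence
$$\int_1^\infty\nu\delta=\int_0^\infty\psi\phi\ge e^{-1/2}\chi(1)\int\psi_0\phi=\infty.$$
Also $\int_1^\infty\nu^2=\int_0^\infty\psi^2$ and $r\nu(r)^2=\psi(\log r)^2$. The derivative bounds follow from those for $\psi$. Multiplying $\nu$ by a small constant gives (4.5).

**Step 2.** We construct the vector fields. Put $\Gamma(r)=\int_1^r\nu\delta$. Choose $r_j\ge1$ with $\Gamma(r_j)\ge2^j$, and let
$$k(r)=\sum_{j\ge1}\frac{2^{-j}r_j}{(r_j+r)^2}.$$
Termwise estimates give

$$0<k\le\frac1{4r},\qquad|k'|\le\frac{2k}r,\qquad\int_0^\infty k=1,\qquad\int_1^\infty k\Gamma^2=\infty.\tag{4.6}$$

By (4.5), $r^{3/4}\nu(r)$ is nondecreasing. So $s(r)=\int_0^r\nu$ is a diffeomorphism of $(0,\infty)$ with $s(r)\le4r\nu(r)$. Regard $r$ as a function of $s$, and put $V(s)=\nu(r)$. Then $V'=(\log\nu)'(r)$ and $|V''|\le1/(r^2\nu)$. Define
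$$\Sigma=\{(s,y):s\ge s(1),\ 0\le y\le s/16\},\qquad W_i=\big(V-\omega_iV'y,\ \omega_iV-k(r)y\big),$$
where $\omega_1=-\varsigma\theta/16$ and $\omega_2=\varsigma(1-\theta)/16$.

On $\Sigma$ we have $y\le r\nu/4$. Consequently,
$$ky\le\frac{\nu}{16},\qquad y|\partial_sk|\le\frac k2,\qquad|W_i|\le2\nu,\qquad V'-\omega_iV''y\le-\frac{15}{64r}\le-\frac{15}{16}k.$$
The off-diagonal terms $\pm\omega_iV'$ of $DW_i$ cancel in the quadratic form, so
$$\langle DW_ih,h\rangle=(V'-\omega_iV''y)h_1^2-y(\partial_sk)h_1h_2-kh_2^2\le-\tfrac12k|h|^2.$$

Let $y_*$ be any $\frac1{16}$-Lipschitz function on $[s(1),\infty)$ whose graph lies in $\Sigma$, and put
$$q(s,y)=\tfrac12\sqrt{k(r)}\,|y-y_*(s)|.$$
Since $|y-y_*|\le r\nu/4$, the function $q^2\le r\nu^2/256$ is bounded, and
$$(\operatorname{lip}q)^2\le\tfrac14k+\big(\tfrac18+\tfrac1{32}\big)^2k\le\tfrac12k.$$
Thus (4.1) holds for every such $y_*$.

**Step 3.** We describe the trajectories, which do not depend on $y_*$. For the balance $\vartheta(T+\cdot)$ the equations are

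$$\dot s=V+\tfrac1{16}\delta(T+\tau)|V'|y,\qquad\dot y=\tfrac1{16}\delta(T+\tau)V-ky.\tag{4.7}$$

For the constant balance $\theta$, replace $\delta$ by $0$. In both cases, on $\Sigma$,
$$\nu\le\dot s\le2\nu,\qquad|\dot y|\le\dot s/16,\qquad\dot y\ge-ky.$$
The field is piecewise constant in time, is bounded on $\Sigma$, and lies in the tangent cone of $\Sigma$ at each boundary point. Hence solutions exist for all time and remain in $\Sigma$. Along them $1\le\dot r\le2$, so the action is at most $8\int_{r(0)}^\infty\nu^2<\varepsilon_0$.

We claim that every solution of (4.7) in $\Sigma$ satisfies

$$y\ge\Gamma(r)/100\quad\text{for all large }r.\tag{4.8}$$

Indeed, $r\ge\tau$, and both $\nu$ and $\delta$ are nonincreasing. Therefore
$$\frac{dy}{dr}\ge\tfrac1{32}(\nu\delta)(T+r)-ky.$$
As $\int k\le1$, integration gives
$$y\ge\frac{\Gamma(T+r)-\Gamma(T+r(0))}{32e}.$$
This implies (4.8), because $\Gamma$ increases to infinity and $32e<100$.

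**Step 4.** Let $\mathcal P_1$ be the problem of Lemma 4.1 for $y_*=0$. By (4.6) and (4.8), every solution of (4.7) has infinite loss. Hence (1.3), with the given parameters, is strongly convergent, and $Z=\{0\}$. For the constant balance $\theta$, the line $y=0$ carries trajectories with zero loss and arbitrarily small action. Lemma 4.1(ii), applied to constant parameters, gives $\theta\in\Theta(\mathcal P_1)$.

For $\mathcal P_2$, let the graph of $y_*$ be the solution of (4.7) with $T=0$ that starts at $(s(1),0)$. By Step 3, $y_*$ is $\frac1{16}$-Lipschitz and satisfies (4.8). Along every trajectory with constant balance $\theta$, the coordinate $y$ is bounded, so the loss is infinite by (4.6). Hence $\theta\notin\Theta(\mathcal P_2)$ and $Z=\{0\}$. The trajectory defining $y_*$ has balance $\vartheta$, zero loss and action less than $\varepsilon_0$. Lemma 4.1(ii) now completes the proof. ∎

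**Remark 4.1.** The counterexamples cited in the introduction show that strong convergence fails for one iteration, or for a whole range of parameters at once. Theorem 4.1 shows that success and failure can coexist on a single problem, and it determines all the patterns that are possible for constant parameters. We know of no earlier result of this kind. We do not classify non-monotone balances that violate the summability condition.

## 5. APPLICATIONS

First we show that the parameters cease to matter when either the inclusion or the fixed point problem is absent. These are the settings of [9, Corollary 3.1 and Theorem 4.1].

**Theorem 5.1.** *Let $\mathcal P$ be a problem in which either $S=I$, or $\Phi=0$ and $M=N_C$. Then* (1.3) *is strongly convergent either for all admissible parameters or for none.*

*Proof.* In the first case $v_{n,2}=0$, and we redefine $\sigma_n=2\beta_n\mu_n$. In the second case $v_{n,1}=0$, and we redefine $\sigma_n=2\hat\alpha_n$. In both cases (3.1) holds with $\frac12$ in place of $\theta_n$. Steps 3 and 5 of Theorem 3.1 show that (1.3) is strongly convergent if and only if $\frac12\notin\Theta(\mathcal P)$. ∎

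Next, the extragradient step gives no advantage over the gradient-projection step used by Xu [20], as far as strong convergence is concerned. The extra hypothesis below holds, by [2], whenever $f$ is convex with $L$-Lipschitz gradient on all of $H$.

**Theorem 5.2.** *Let $\mathcal P$ be a problem in which $\nabla f$ is $\frac1L$-inverse strongly monotone. Replace the second line of* (1.1) *by $t_n=y_n$, and allow $b<2/L$ in* (1.2). *Then Theorem 3.1 remains true with the same set $\Theta(\mathcal P)$.*

*Proof.* Inequality (3.3) holds with $x_n$ in place of $y_n$. The argument for the second line of (3.6), applied to $\nabla f+N_C$, gives
$$\|x_n-p\|^2-\|t_n-p\|^2\ge(1-bL/2)\|x_n-t_n\|^2,$$
which replaces the first line. The rest of the proof is unchanged, with $\|t_n-x_n\|$ in place of $\|t_n-y_n\|$. ∎

Finally we state a consequence for weighted averages of two mappings.

**Theorem 5.3.** *A set $\Lambda\subset(0,1)$ is an $F_\sigma$ set if and only if there are firmly nonexpansive mappings $T_1,T_2:\ell^2\to\ell^2$ with a common fixed point such that, for $\theta\in(0,1)$,*
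$$\big((1-\theta)T_1+\theta T_2\big)^nx\ \text{ converges in norm for every }x\quad\Longleftrightarrow\quad\theta\notin\Lambda.$$

*Proof.* Such pairs correspond exactly to special problems with $\alpha=1$, through $\Phi=I-T_1$ and $S=T_2$. Put $x^+=(1-\theta)T_1x+\theta T_2x$ and $v_i=x-T_ix=A_ix$. For $p\in Z$,
$$x-x^+=(1-\theta)v_1+\theta v_2,\qquad\|x^+-p\|^2\le\|x-p\|^2-(1-\theta)\|v_1\|^2-\theta\|v_2\|^2.$$
So the iterates define a method with constant balance $\theta$, and any norm limit lies in $Z$. By Lemma 2.4(ii) and Step 4 of Theorem 3.1, norm convergence fails for some $x$ exactly when $\theta\in\Theta(\mathcal P)$. Now apply Theorem 4.1. ∎

**Remark 5.1.** For $\alpha=1$, $\kappa=0$, $\alpha_n=\hat\alpha_n=\frac12$ and $\mu_n=\mu\in(0,2)$, the balance is $1/(1+2\mu)$. The rational numbers in an interval form an $F_\sigma$ set, and by Baire's theorem the irrational numbers do not. Theorems 3.1 and 4.1 therefore give the example stated at the end of the introduction.
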